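# Spectral conditions for joint distributions and copulas with prescribed $U$-statistic kernels, with applications to time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** De la Peña, Ibragimov and Sharakhmetov showed that degenerate kernels define a joint distribution with given marginals exactly when the sum of the corresponding $U$-statistics of all orders is at least $-1$. We strengthen the existence part of this theorem. Kernels of orders at most $r$ can always be completed to a joint distribution if their connected parts are small in operator norm and in conditional $\ell^2$ norm. The threshold depends only on $r$. It is independent of the marginals and of the number of variables, which may be infinite. For finitely valued variables the condition is optimal up to constants, in a sense made precise below. For $r=2$ we find the sharp spectral threshold: when the conditional $\ell^2$ norms are small, positive definiteness of the covariance operator is asymptotically the only obstruction. The results yield strictly stationary time series with exactly prescribed $r$-dimensional copulas and dependence that need not be absolutely summable.

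## 1. Introduction

Dependence models in statistics and econometrics are usually specified through low-dimensional features, such as the marginals of a time series and its copulas at each lag. One then has to decide whether any joint distribution has these features.

De la Peña, Ibragimov and Sharakhmetov [2, Theorem 2.1] represented every joint distribution that is absolutely continuous with respect to the product of its marginals by a sum of degenerate $U$-statistics. The kernels of orders at most $r$ correspond exactly to the $r$-dimensional distributions. Conversely, kernels define a distribution if their total sum is at least $-1$. This condition involves all orders at once, and it becomes very restrictive if the unspecified kernels are set to zero. For example, with $n$ uniform marginals and the kernels $\alpha(1-2x_t)(1-2x_{t+1})$ alone, it forces $|\alpha|\le 1/(n-1)$.

Several authors have studied when low-order data can be completed. Kellerer [8] gave a dual criterion, which requires testing all nonnegative sums of functions of $r$ variables. Gladkov, Kolesnikov and Zimin [6] showed that consistent $r$-dimensional densities extend to dimension $n$ if they are close to constant, with a tolerance depending on $n$. For symmetric random signs, the proof of O'Donnell and Zhao [13, Theorem 1.1] shows that mixed moments of orders at most $r$ can be prescribed if the sum of all their squares is at most $e^{-2r}$. Neither sufficient condition covers a nontrivial stationary sequence.

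For point processes and two-valued fields, Ambartzumian and Sukiasian [1], Koralov [9] and Kuna, Lebowitz and Speer [11] realize correlations of order two, and in [11] also three, under absolute summability assumptions. For symmetric signs and $r=2$, a small operator norm suffices, by the arcsine law and the sine substitution of Krivine [10]. Torquato and Stillinger [15] conjectured that, for certain point processes in high dimensions, nonnegativity of the pair function and of the spectrum is sufficient.

This paper proves a spectral existence theorem for every order $r$, arbitrary marginals and any countable number of variables. To our knowledge it is the first of this generality. Up to constants, it contains both the square-sum condition for symmetric signs and the condition of small absolutely summable connected kernels. For $r=2$ we obtain the optimal spectral constant. The results concern weak dependence, and they do not cover the hard-core kernels allowed in [1, 11, 15].

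The norms we use are of the type appearing in the moment inequalities of Giné, Latała and Zinn [4]. The proof truncates and iterates, as Haagerup and Musat [7] do for Khintchine inequalities. It also uses Wick products (Giraitis and Surgailis [5]) and the splitting of a multiplication operator into creation, annihilation and number parts (Meyer [12]). The main new step is a dimension-free operator bound for cumulants of nonlinear functions of $U$-statistics.

Section 2 states the existence theorems. Section 3 applies them to copulas of time series, and Section 4 discusses their sharpness. All proofs are collected in the Appendix.

## 2. Joint distributions with prescribed kernels of low order

Let $I$ be finite or countable, and let $\xi_i$, $i\in I$, be independent real random variables (r.v.'s) with arbitrary laws $\mu_i$. For finite $S\subset I$ write $\xi_S=(\xi_i)_{i\in S}$. A *kernel* on $S$ is a Borel function $g_S:\mathbf R^S\to\mathbf R$ satisfying

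A1 (integrability): $E|g_S(\xi_S)|<\infty$;

A2 (degeneracy): $E(g_S(\xi_S)\mid \xi_{S\setminus\{i\}})=0$ a.s. for all $i\in S$.

By [2, Theorem 2.1 and Remark 2.1], for finite $T$ the laws on $\mathbf R^T$ with marginals $\mu_i$ that are absolutely continuous with respect to $\prod_{i\in T}\mu_i$ are those with densities
$$1+\sum_{S\subset T,\ |S|\ge2}g_S(x_S),\tag{2.1}$$
where the kernels satisfy

A3 (nonnegativity): the function (2.1) is nonnegative a.e.

The kernels are unique and do not change on passing to a subvector.

Call $(g_S)_{2\le|S|\le r}$ a *system of order $r$*. It is *attainable* if there are r.v.'s $X_i$, $i\in I$, whose finite-dimensional laws all have the form (2.1), with the given kernels in orders $2,\dots,r$. Equivalently, kernels of higher orders can be added so that A3 holds for every finite $T$.

Define the *connected kernels* $\kappa_S$ recursively by
$$g_S=\sum_{\pi}\prod_{B\in\pi}\kappa_B,\tag{2.2}$$
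where $\pi$ runs over the partitions of $S$ into blocks of size at least two. These are the densities of the interaction measures of Streitberg [14]. They satisfy A1 and A2, and $\kappa_S=g_S$ for $|S|\le3$. For $a,b\ge1$ with $a+b\le r$, put
$$\|\kappa\|_{a,b}=\sup\sum_{\substack{|A|=a,\ |B|=b\\ A\cap B=\emptyset}}E\,\kappa_{A\cup B}(\xi_{A\cup B})\,p_A(\xi_A)\,q_B(\xi_B).$$
The supremum is over finite families of bounded functions with $\sum Ep_A^2\le1$ and $\sum Eq_B^2\le1$. Also put
$$\Lambda(\kappa)=\sup_{J\ne\emptyset}\ \operatorname{ess\,sup}\Big(\sum_{S\supset J,\ 2\le|S|\le r}E\big(\kappa_S^2(\xi_S)\mid\xi_J\big)\Big)^{1/2}.$$
Since $J$ is nonempty, the total sum $\sum_S E\kappa_S^2$ may be infinite.

**Theorem 2.1.** *For every $r\ge2$ there is $c_r>0$ such that, for every $I$ and all marginals $\mu_i$, a system of order $r$ is attainable if its connected kernels satisfy*

B1 (spectral bound): $\|\kappa\|_{a,b}\le c_r$ *for all $a,b\ge1$ with $a+b\le r$;*

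B2 (conditional square summability): $\Lambda(\kappa)\le c_r$.

*The density (2.1) can be taken to be at most $2^{|T|}$ for every finite $T$. If $I=\mathbf Z$ and the marginals and kernels are shift invariant, then $\{X_t\}$ can be taken strictly stationary.*

**Remark 2.1.** By the Schur test, B1 and B2 hold if $\sup_i\sum_{S\ni i}\|\kappa_S\|_\infty\le c_r$. By the Cauchy–Schwarz inequality and (2.2), they also hold if $\sum_S\|g_S\|_\infty^2$ is small enough in terms of $r$. They do not require either of these sums to be finite.

**Remark 2.2.** Let $\kappa'$ be the connected kernels of any family satisfying A1–A3, and let $\kappa''$ satisfy B1 and B2. By Lemma 5.1(b) below, the system with connected kernels $\theta^{|S|}\kappa'_S+(1-\theta)^{|S|}\kappa''_S$ is attainable for all $\theta\in[0,1]$. The case $\theta=1$ is the existence statement of [2].

For pairs, B1 can be replaced by a one-sided condition with the best possible constant.

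**Theorem 2.2.** *For a system of order two and $\delta\in[0,1]$, consider the condition*

B3 (positive definiteness): *for all finite families of bounded functions $p_i$,*
$$\sum_{i\ne j}E\,g_{\{i,j\}}(\xi_i,\xi_j)p_i(\xi_i)p_j(\xi_j)\ge-(1-\delta)\sum_iEp_i^2(\xi_i).$$

*Every attainable system satisfies B3 with $\delta=0$. Conversely, there is an absolute constant $c>0$ such that, if B3 holds with $\delta>0$ and $\Lambda(g)\le c\delta^3$, then all the conclusions of Theorem 2.1 hold.*

## 3. Applications to copulas and time series

Let $I=\mathbf Z$, let the marginals be uniform on $[0,1]$, and take $\kappa_S=\alpha_S\prod_{t\in S}(1-2x_t)$ with real $\alpha_S$. The prescribed copulas are then of generalized Eyraud–Farlie–Gumbel–Morgenstern type:
$$C_T(u)=\prod_{t\in T}u_t\Big(1+\sum_{S\subset T,\ |S|\ge2}\beta_S\prod_{t\in S}(1-u_t)\Big),\qquad \beta_S=\sum_\pi\prod_{B\in\pi}\alpha_B.\tag{3.1}$$
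The next result says that all sufficiently small bounded cumulant spectra can be prescribed. Let $\mathbf T_k=\{\lambda\in(\mathbf R/2\pi\mathbf Z)^k:\sum\lambda_j=0\}$, with Haar probability measure $d\lambda$.

**Theorem 3.1.** *There is $c_r'>0$ with the following property. Suppose that, for $2\le k\le r$ and all distinct integers $t_1,\dots,t_k$,*
$$\alpha_{\{t_1,\dots,t_k\}}=\int_{\mathbf T_k}\varphi_k(\lambda)e^{\mathrm i\sum\lambda_jt_j}\,d\lambda,\qquad\|\varphi_k\|_\infty\le c_r'.$$
*Then some strictly stationary sequence with uniform marginals has the copulas (3.1) for all $|T|\le r$.*

**Theorem 3.2.** *Let $\sum_{h\ge1}\alpha_h^2<\infty$ and $\varphi(\lambda)=1+\frac23\sum_{h\ge1}\alpha_h\cos h\lambda$. For the existence of a strictly stationary sequence with uniform marginals whose copula at each lag $h$ is $uv(1+\alpha_h(1-u)(1-v))$, it is necessary that $\varphi\ge0$ a.e. It is sufficient that $\varphi\ge\delta>0$ a.e. and $(\sum\alpha_h^2)^{1/2}\le c\delta^3$.*

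Theorem 3.2 covers the long-memory choice $\alpha_h=\varepsilon h^{-\beta}$ with $1/2<\beta\le1$ and small $\varepsilon>0$, since a cosine series with convex coefficients tending to zero is bounded below. Quantile transforms give other marginals.

## 4. Sharpness of the conditions

**Theorem 4.1.** (a) *Let $g$ be a system of order $2k-2$ whose nonzero kernels all have order $k\ge2$, so that $\kappa=g$. If both $g$ and $-g$ are attainable, then $\|g\|_{a,b}\le1$ for all $a,b$.*

(b) *If every $\mu_i$ consists of atoms of mass at least $p$, then every system of order $r$ satisfies $\Lambda(\kappa)\le\sqrt r\,p^{-r/2}\max_{a,b}\|\kappa\|_{a,b}$.*

(c) *There are unattainable systems of order two for which both $\|g\|_{1,1}$ and $\max_S\|g_S\|_\infty$ are arbitrarily small.*

Thus, for the marginals in (b) and the systems in (a), the spectral bound B1 characterizes the attainability of both $g$ and $-g$, up to a factor depending only on $k$ and $p$. For general marginals, (c) shows that B2 cannot be replaced by a uniform bound on the kernels.

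## 5. Appendix: Proofs

*Reduction to a finite setting.* It suffices to prove the existence statements of Section 2, with the bound $2^{|T|}$, for finite $I$ and finitely supported marginals.

Indeed, take finite sets $I_n\uparrow I$ and nested finite partitions of $\mathbf R$ that generate the Borel sets. Replace each kernel by its conditional expectation given the cells of the $n$th partition containing its arguments. This preserves A2, (2.2) and B3, and it increases neither $\|\cdot\|_{a,b}$ nor $\Lambda$. The finite case gives consistent densities on the sets $T\subset I_n$, bounded by $2^{|T|}$. Along a subsequence they converge weak-$*$ for every $T$. The limits are consistent, and by martingale convergence they equal (2.1) for $|T|\le r$. Kolmogorov's theorem gives the r.v.'s $X_i$. In the shift-invariant case, average their law over $n$ consecutive shifts and take another such limit.

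*Notation.* From now on $I$ is finite, and its elements are called sites. Let $Y$ be the disjoint union of the finite supports $Y_i$ of the $\mu_i$. Let $m$ be the measure on $Y$ equal to $\mu_i$ on $Y_i$, and let $i(y)$ be the site of $y$. Constants $C$ depend only on $r$.

For a function $K$ on $Y^k$, $2\le k\le r$, let $N(K)$ be the largest of the following quantities:

- the norms of $K$ as an integral operator $L^2(Y^A)\to L^2(Y^B)$, over all splittings of $\{1,\dots,k\}$ into nonempty sets $A,B$;
- the norms $\|K(y_J,\cdot)\|_2$ of its sections, over all nonempty $J\subset\{1,\dots,k\}$ and all $y_J$ (this includes $\sup|K|$).

Identify $(\kappa_S)_{|S|=k}$ with a symmetric function $\kappa_k$ on $Y^k$ that vanishes unless the sites of its arguments are distinct. Then $N(\kappa)=\max_kN(\kappa_k)$ is equivalent, up to constants depending on $r$, to the maximum of the quantities in B1 and B2.

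Let $D$ be the indicator that the sites of the arguments are distinct, and let $\mathcal Ch(y)=h(y)-\int h\,d\mu_{i(y)}$. Applying $\mathcal C$ in one variable at most doubles $N$. Multiplication by $D$ increases each of the above norms by at most a factor $C$. To see this, write $1\{i(y)=i(y')\}$ as the mean of $\sigma_{i(y)}\sigma_{i(y')}$ over independent signs $\sigma_i$.

**Lemma 5.1.** (a) *Let $Z\ge-1$ be a random function on $Y$ with $\mathcal CZ=Z$ and $EZ=0$. Given $Z$, let the $X_i$ be independent with densities $1+Z$ with respect to $\mu_i$. Then $X_i$ has law $\mu_i$, and the connected kernels are $D\operatorname{cum}(Z(y_1),\dots,Z(y_k))$.*

(b) *Let $X^1,X^2,\dots$ be independent vectors with marginals $\mu_i$ and connected kernels $\kappa^l$. Independently of these vectors and across sites, set $X_i=X_i^l$ with probability $p_l$. Then $X$ has connected kernels $\sum_lp_l^{|S|}\kappa_S^l$. The density bound $2^{|T|}$ is preserved. This part holds for arbitrary marginals.*

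*Proof.* In (a), expanding $E\prod(1+Z(y_i))$ gives $g_S=E\prod_{i\in S}Z(y_i)$, and (2.2) is the moment–cumulant formula.

In (b), the density factorizes given the labels, which proves the bound. Conditionally on the labels, (2.2) holds with $\kappa_B=\kappa_B^l$ if all sites of $B$ have label $l$, and with $\kappa_B=0$ if their labels differ. Now average, using the independence of the labels on disjoint blocks. □

*A scale of norms.* Add a point $*_i$ to each $Y_i$. Let $\omega_i$ be independent with laws $\nu_i=(\mu_i+\delta_{*_i})/2$, and let $\nu=\sum\nu_i$. Kernels are extended by zero at the points $*_i$.

For a function $\Phi(\omega)$ with values in a finite-dimensional Hilbert space, let $\Phi_d$ be the part of degree $d$ of its Hoeffding decomposition. Set
$$\|\Phi\|_{(s)}^2=\sum_d(1+d)^sE|\Phi_d|^2,\qquad s=0,1,\dots$$
A family of linear maps $L$ is *tame* if for each $s$ there are $s'$ and $C_s$, depending only on $r$ and $s$, such that $\|L\Phi\|_{(s)}\le C_s\|\Phi\|_{(s')}$. Averages of uniformly tame maps are tame, as are sums and compositions of boundedly many of them. If $L_z$ is tame uniformly in $z$, then $\Phi(z)\mapsto L_z\Phi(z)$ is tame on $L^2(dz)$-valued functions, since $\|\Phi\|_{(s)}^2=\int\|\Phi(z)\|_{(s)}^2dz$. We then say that $z$ is a *parameter*.

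For $x\in Y_i$, let $T_x$ substitute $x$ for $\omega_i$, let $R_x$ substitute $*_i$ for $\omega_i$, and put $\Delta_x=T_x-R_x$. For a tuple $x$ of at most $r$ points with distinct sites, $T_x$ and $R_x$ perform all the substitutions. For a single point, $R_x$ has $L^2$ norm at most $\sqrt2$ and changes degrees by at most one. Hence $R_x$ is tame, also for tuples.

Let $E_i$ integrate out $\omega_i$, and let $Q_i=1-E_i$. Put $(\partial\Phi)(x)=(Q_i\Phi)|_{\omega_i=x}$ for $x\in Y_i\cup\{*_i\}$. The map $\partial$ lowers degrees by one, and $\int E|\partial\Phi_d|^2d\nu=dE|\Phi_d|^2$. Therefore $\partial$ and its adjoint $\partial^*$ are tame. So is $\Delta:\Phi\mapsto(\Delta_x\Phi)_{x\in Y}$, because $\Delta_x\Phi=\partial\Phi(x)-\partial\Phi(*_i)$. Conversely, $\partial\Phi$ is obtained from $\Delta\Phi$, extended by zero, by centering in $x$ under $\nu_i$. It follows that
$$\|\Phi\|_{(s+1)}\le|E\Phi|+C_s\|\Delta\Phi\|_{(s)}.\tag{5.1}$$

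**Lemma 5.2.** *Let $K$ be a function on $Y^k$, $0\le k\le r$, whose values are operators between Hilbert spaces $H$ and $H'$. Suppose that $K=DK$ and that $K$ is centered on each site in each variable. Suppose also that, for every splitting of $\{1,\dots,k\}$ into possibly empty sets $A,B,J$ and every $x_J$, the section $K(x_J,\cdot)$ has norm at most $C$ as an operator $L^2(Y^A;H)\to L^2(Y^B;H')$. Then multiplication by*
$$P_K=\sum_{i_1,\dots,i_k}K(\omega_{i_1},\dots,\omega_{i_k})$$
*is tame.*

*Proof.* If $h$ is a centered function supported on site $i$, then $E_ihE_i=0$. Hence
$$h(\omega_i)\Phi=E_ihQ_i\Phi+Q_ihE_i\Phi+Q_ihQ_i\Phi=\int h\,\partial\Phi\,d\nu+\partial^*(h\otimes\Phi)+\partial^*(h\,\partial\Phi).$$
On each tuple of distinct sites, $K$ is a sum of products of such functions times fixed operators. Operations at different sites commute, so
$$P_K\Phi=\sum_{A,B,J}(\partial^*)^{|B|+|J|}K_{A,B,J}\,\partial^{|A|+|J|}\Phi.$$
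Here $K_{A,B,J}$ integrates against $K$ in $x_A$, produces a function of $x_B$, and treats $x_J$ as a parameter. It does not act on $\omega$, and its norm is at most $C$. Each summand is therefore tame. □

A *polynomial* will mean a sum $P=\sum_{k=0}^rP_{K_k}$ with real symmetric kernels $K_k=DK_k$ that are centered in each variable. Put
$$[P]=\sum_k\max_J\sup_{x_J}\|K_k(x_J,\cdot)\|_2,$$
where $J=\emptyset$ is now included. Since $\Delta_xP_{K_k}=kP_{K_k(x,\cdot)}$, we have $[\Delta_xP]\le r[P]$. Hilbert–Schmidt norms dominate operator norms. Thus, when $[P]$ is bounded, Lemma 5.2 shows that $\Phi\mapsto P\Phi$ and $\Phi\mapsto((\Delta_xP)\Phi)_{x\in Y}$ are tame.

**Lemma 5.3.** *Multiplication by $\cos P$ or $\sin P$ is tame uniformly over $[P]\le M$, with constants that also depend on $M$.*

*Proof.* We prove the bound on $\|\cdot\|_{(s)}$ by induction on $s$, for all $M$ at once. The case $s=0$ is trivial. Adding a constant to $P$ reduces the sine to the cosine. With $d=\Delta_xP$, we have
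$$\Delta_x(\Phi\cos P)=R_x\Big[\cos(P+d)\,\Delta_x\Phi-\Big(\int_0^1\sin(P+\tau d)\,d\tau\Big)\,d\cdot\Phi\Big].$$
Apply the induction hypothesis with $x$ as a parameter, and then use (5.1). □

In the next three lemmas assume that $N(\kappa)\le1$ and $0<t\le1$. Define
$$\eta(y)=\frac{1\{\omega_{i(y)}=y\}}{m(y)},\qquad u(y)=\sum_{k=2}^r\frac{2^{2k+1}}k\sum_{|S|=k-1}\kappa_k(y,\omega_S),\tag{5.2}$$
and
$$\psi_1(v)=\frac{\sin tv}t=v\int_0^1\cos(\tau tv)\,d\tau,\qquad\psi_2(v)=\frac{\sin tv-tv}{t^2}=-v^2\int_0^1(1-\tau)\sin(\tau tv)\,d\tau.$$
Then $E\eta(y)=1/2$ and $[u(y)]\le C$. For $\psi\in\{\psi_1,\psi_2\}$ and $[P]\le C$, Lemmas 5.2 and 5.3 show that multiplication by $\psi(P)$, $\psi'(P)$ or $\psi''(P)$ is tame, uniformly in $t$.

**Lemma 5.4.** *Let $f(y)=\psi(u(y))$ with $\psi\in\{\psi_1,\psi_2\}$. For $L^2(Y)$-valued $\Phi$ put*
$$L_x\Phi=\int\big(T_xf(y)-R_xf(y)\big)\,R_x\Phi(y)\,dm(y).$$

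(a) *The maps $L_x$ are tame, uniformly over tuples $x$ of at most $r$ points with distinct sites. Also $\|T_xF\|_{(0)}\le C$ whenever $F$ is a product of at most $r$ factors of the form $\psi_j(u(y))$.*

(b) *The map $\Phi\mapsto(L_x\Phi)_{x\in Y}$ is tame as a map into $L^2(Y)$-valued functions.*

*Proof.* (a) Let $d(y)$ be the sum of $(\prod_{z\in x'}\Delta_z)u(y)$ over the nonempty subtuples $x'$ of $x$. Then $T_xu=R_x(u+d)$. The kernels of $d(y)$ are bounded linear combinations of the sections $\kappa_k(y,x',\cdot)$, so $[d(y)]\le C$. Since $x'$ is nonempty, these sections and their further sections also have bounded $L^2$ norms when $y$ is integrated. By Lemma 5.2, the map $\Phi\mapsto\int d(y)\Phi(y)\,dm$ is tame. The first claim now follows from
$$L_x\Phi=R_x\int d(y)\Big(\int_0^1\psi'(u(y)+\tau d(y))\,d\tau\Big)\Phi(y)\,dm(y).$$
For the second, $T_xF$ is obtained from the constant $1$ by applying tame multipliers $\psi_j(u(y)+d(y))$ and then $R_x$.

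(b) For a single point $x$, write $d=\Delta_xu(y)$. Taylor's formula gives
$$L_x\Phi=R_x\int\Big[d\cdot\psi'(u(y))+d^2\int_0^1(1-\tau)\psi''(u(y)+\tau d)\,d\tau\Big]\Phi(y)\,dm(y).$$
The random integral operator with kernel $\Delta_xu(y)$ is tame by Lemma 5.2. Indeed, when $J=\emptyset$, the variables $x$ and $y$ lie on opposite sides of the splitting, so the operator norms in $N(\kappa)$ apply. When $J\ne\emptyset$, the section norms apply. This handles the first term.

The second term is the composition of three tame maps:

1. with $y$ as a parameter, multiply by $d$ to obtain a function of $x$;
2. with $(x,y)$ as a parameter, multiply by the inner integral;
3. with $x$ as a parameter, integrate against $d$ in $y$.

Finally, apply $R_x$ with $x$ as a parameter. □

*Wick products.* For r.v.'s $\zeta_l$, let $\mathcal K(\lambda)=\log E\exp\sum\lambda_l\zeta_l$. The Wick product $W_A$ is the coefficient of $\prod_{l\in A}\lambda_l$ in $\exp(\sum\lambda_l\zeta_l-\mathcal K(\lambda))$. It has mean zero when $A\ne\emptyset$. Comparing coefficients gives
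$$W_A(\omega')=\sum_{A'\subset A}\ \prod_{l\in A'}\big(\zeta_l(\omega')-\zeta_l(\omega)\big)\,W_{A\setminus A'}(\omega).\tag{5.3}$$
For disjoint $A$ and $B$, the generating functions $e^{\mathcal K(\lambda_A+\lambda_B)-\mathcal K(\lambda_A)-\mathcal K(\lambda_B)}$ and $e^{\mathcal K(\lambda_A+\lambda_B)-\mathcal K(\lambda_B)}$ give
$$EW_AW_B=\sum_{\pi:\ \text{each block meets }A\text{ and }B}\ \prod_{V\in\pi}\operatorname{cum}(\zeta_l:l\in V),\tag{5.4}$$
$$E\Big(W_B\prod_{l\in A}\zeta_l\Big)=\sum_{\pi:\ \text{each block meets }A}\ \prod_{V\in\pi}\operatorname{cum}(\zeta_l:l\in V),\tag{5.5}$$
where $\pi$ runs over partitions of $A\cup B$. Below, $\zeta_l=\zeta_l(y_l)$, and each $\zeta_l(\cdot)$ is one of $\eta$, $\psi_1(u)$ and $\psi_2(u)$.

**Lemma 5.5.** *Let $|A|\le r$, let $v=Dv$ be a Hilbert-valued function on $Y^A$, and put $\Phi=\int vW_A\,dm^A$. Then $\|\Phi\|_{(s)}\le C_s\|v\|_2$ for every $s$. If $x$ is a tuple as in Lemma 5.4 and $v$ vanishes whenever one of its arguments shares a site with $x$, then $\|T_x\Phi\|_{(0)}\le C\|v\|_2$.*

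*Proof.* We prove the first claim by induction on $|A|$, the empty case being trivial. For $A'\subset A$, let
$$\Phi_{A'}(y_{A'})=\int vW_{A\setminus A'}\,dm^{A\setminus A'}.$$
When $A'\ne\emptyset$, the induction hypothesis bounds every norm $\|\Phi_{A'}\|_{(s)}$ by $C_s\|v\|_2$, where $\Phi_{A'}$ takes values in the $L^2$ space over $Y^{A'}$. By (5.3),
$$T_x\Phi=\sum_{A'\subset A}\int\prod_{l\in A'}\big(T_x\zeta_l(y_l)-R_x\zeta_l(y_l)\big)\,R_x\Phi_{A'}(y_{A'})\,dm^{A'}.\tag{5.6}$$

For a single point $x$, the terms with $A'\ne\emptyset$ sum to $\Delta_x\Phi$. Integration against $\Delta_x\eta(y_l)$ sets $y_l=x$. There are three cases.

- If two indices in $A'$ have type $\eta$, the term vanishes, because $v=Dv$.
- If exactly one has type $\eta$, integrate in that variable first. This only renames it $x$.
- If none has type $\eta$, integrate in any one variable using Lemma 5.4(b).

In the last two cases, apply $R_x$ and integrate in the remaining variables using Lemma 5.4(a), with $x$ as a parameter. The repeated applications of $R_x$ do not alter the expression, since $R_x$ is idempotent and the differences in (5.6) do not depend on $\omega_{i(x)}$. We obtain $\|\Delta\Phi\|_{(s)}\le C_s\|v\|_2$. As $E\Phi=0$, (5.1) completes the induction.

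For the second claim, every term of (5.6) containing a difference of $\eta$ vanishes. The other terms are bounded by the first claim and Lemma 5.4(a). □

**Lemma 5.6.** *For $2\le k\le r$, we have $N\big(D\operatorname{cum}(\zeta_1(y_1),\dots,\zeta_k(y_k))\big)\le C$.*

*Proof.* We use induction on $k$. Split $\{1,\dots,k\}$ into nonempty sets $A,B$ and multiply (5.4) by $D$. The left side has operator norm at most $C$, by Lemma 5.5 and the Cauchy–Schwarz inequality. On the right, each partition with several blocks contributes $D$ times a tensor product of operators that are bounded by induction. Hence the remaining one-block term is bounded too.

For the sections, fix $y_A$ with distinct sites and $A\ne\emptyset$. Let $B$ be the complement of $A$, possibly empty. Integrate (5.5) against a function $v(y_B)$ supported where all $k$ sites are distinct. Let $x$ consist of the fixed points $y_l$ of type $\eta$, and let $F$ be the product of the other $\zeta_l(y_l)$, $l\in A$. The left side becomes
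$$2^{-|x|}E\,(T_xF)\Big(T_x\int vW_B\,dm^B\Big).$$
Its absolute value is at most $C\|v\|_2$, by Lemmas 5.4(a) and 5.5. On the right, every block contains a fixed variable. The terms with several blocks are therefore bounded in $L^2$, by induction and by $|E\zeta_l(y_l)|\le C$. This bounds the one-block term. □

*Proof of Theorem 2.1.* We first construct an approximate solution. Let $N(\kappa)\le1$ and $0<t\le1$. With $\eta$ and $u$ as in (5.2), put
$$f=\tfrac14\sin(tu),\qquad Z=\tfrac12\,\mathcal C(\eta+f-Ef).$$
Then $EZ=0$ and $0\le1+Z\le(3+\eta)/2$. Lemma 5.1(a) gives a law with marginals $\mu_i$. Its densities are at most $(7/4)^{|T|}$, since the values of $\eta$ at different sites are independent. Its connected kernels are
$$\tilde\kappa_k=2^{-k}\,\mathcal C^{\otimes k}D\operatorname{cum}\big((\eta+f)(y_1),\dots,(\eta+f)(y_k)\big).$$

Expand by multilinearity. The term without $f$ vanishes by independence. Since $f=\frac t4\psi_1(u)$, Lemma 5.6 bounds the norm $N$ of each term containing $f$ at least twice by $Ct^2$. In the $k$ terms containing $f$ once, write $f=\frac t4u+\frac{t^2}4\psi_2(u)$. The second summand again contributes at most $Ct^2$. For the first, (5.5) and degeneracy give, at distinct sites,
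$$\operatorname{cum}(u(y_1),\eta(y_2),\dots,\eta(y_k))=E\,u(y_1)\prod_{l\ge2}\big(\eta(y_l)-\tfrac12\big)=2^{1-k}\,\frac{2^{2k+1}}k\,\kappa_k(y_1,\dots,y_k).$$
Consequently $N(\tilde\kappa-t\kappa)\le C_0t^2$, where $C_0\ge1$ depends only on $r$. In other words, connected kernels of norm $t\le1$ can be attained up to an error of norm $C_0t^2$.

Now suppose that $N(\kappa)\le c_0:=16^{-r}/C_0$, and set $e^0=\kappa$. Assume that $N(e^{l-1})\le c_04^{-r(l-1)}$. Then the system $(2^{lk}e_k^{l-1})_k$ has norm at most $c_04^r2^{-rl}\le1$. Let $\kappa^l$ be the connected kernels of the approximate solution for this system, and put $e_k^l=e_k^{l-1}-2^{-lk}\kappa_k^l$. We get
$$N(e^l)\le C_0c_0^2\,16^r4^{-rl}=c_04^{-rl},$$
so the construction continues indefinitely. Hence $\kappa_k=\sum_{l\ge1}2^{-lk}\kappa_k^l$ for $2\le k\le r$. Lemma 5.1(b) with $p_l=2^{-l}$ gives the required law. □

*Proof of Theorem 2.2.* For arbitrary marginals, necessity follows by expanding $\operatorname{Var}\sum p_i(X_i)\ge0$.

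For sufficiency we work in the finite setting and identify kernels on $Y^2$ with operators on $L^2(Y)$. Put
$$\varepsilon=\Lambda(g),\qquad\theta=\delta/4,\qquad q=1-\theta,\qquad s=8/\theta,\qquad G=q^{-2}g_2.$$
Since $q^4\ge1-\delta$, B3 gives $G\ge-q^2$ as an operator. By functional calculus, define
$$K=G\,1_{(1,\infty)}(G),\qquad B=(q^2+G-K)^{1/2}-q.$$
Both kernels are centered on each site, and $\|B\|\le1$. As operators, $0\le K\le G^2$, $K^2\le G^2$ and $B^2\le q^{-2}G^2$. Since $G^2(y,y)\le C\varepsilon^2$, the rows of $K$ and $B$ have $L^2$ norms at most $C\varepsilon$, and $\sup|K|\le C\varepsilon^2$. The identity $2qB=G-K-B^2$ then gives $\sup|B|\le C\varepsilon$.

In this proof let
$$\eta(y)=\frac{1\{\xi_{i(y)}=y\}}{m(y)},\qquad u(y)=\sum_iB(\xi_i,y),\qquad\psi(v)=s^{-1}\sin sv.$$
Then $Eu(y)^2\le C\varepsilon^2$. Let $\gamma$ be an independent centered Gaussian field with covariance $K$, and put
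$$w(y)=e^{s^2K(y,y)/2}\psi(\gamma(y)),\qquad Z=\mathcal C\big(q\eta+\psi(u)-E\psi(u)+w\big).$$
For small $c$ we have $|w|\le\theta/4$, and so $0\le1+Z\le q\eta+2\theta$. Lemma 5.1(a) gives a law with densities at most $2^{|T|}$ and pair kernel $D\operatorname{Cov}Z$. We claim that
$$N(D\operatorname{Cov}Z-G)\le C\varepsilon/\theta.\tag{5.7}$$

The covariance of $w$ is $s^{-2}\sinh(s^2K(y,y'))$. For small $c$ it differs from $K(y,y')$ by at most $K(y,y')^2$. By the Schur test, this difference has norm $N$ at most $C\varepsilon$.

The field $V=q\eta+u$ has covariance $(q+B)\mathcal C(q+B)=q^2\mathcal C+G-K$, of operator norm at most $2$. The term $q^2\mathcal C$ is removed by $D$. It remains to bound the effect of adding $h(u)$ to $V$, where $h(v)=\psi(v)-v$. Note that $h(0)=h'(0)=0$, $|h'|\le2$ and $|h''|\le s$.

We use the Efron–Stein inequality [3] in the form $\operatorname{Var}F\le\sum_iE(F-F_i)^2$, where $F_i$ does not depend on $\xi_i$. Take $F=\int v\,h(u)\,dm$, and obtain $F_i$ by replacing $u$ with $u^i=u-B(\xi_i,\cdot)$. The law of $F-F_i$ is unchanged if $\xi_i$ is replaced by an independent point $x$ with law $\mu_i$. Moreover,
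$$\big|h(u^i(y)+B(x,y))-h(u^i(y))-h'(u(y))B(x,y)\big|\le2s\big(B(x,y)^2+B(\xi_i,y)^2\big).$$
The kernel $B(x,y)^2$ has operator norm at most $C\varepsilon^2$, by the Schur test. Therefore
$$\operatorname{Var}F\le CE\|B(h'(u)v)\|_2^2+Cs^2\varepsilon^4\|v\|_2^2\le Cs^2\varepsilon^2\|v\|_2^2.$$
It follows that $\operatorname{Cov}(V+h(u))-\operatorname{Cov}V$ has operator norm at most $Cs\varepsilon$.

For the sections of this difference, fix $y$. The r.v.'s $u(y)$ and $h(u(y))$ have $L^2$ norms at most $C\varepsilon$. Their covariances with the fields $\eta$, $u$ and $h(u)$ therefore have $L^2(Y)$ norms at most $C\varepsilon$, and those with $u$ and $h(u)$ are also bounded pointwise by $C\varepsilon^2$. The remaining bounds follow from
$$|\operatorname{Cov}(\eta(y),h(u(y')))|\le2\int|B(y,y')-B(x,y')|\,d\mu_{i(y)}(x),$$
whose right side is at most $C\varepsilon$ both pointwise and in $L^2(dm(y'))$. This proves (5.7).

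For small $c$, Theorem 2.1 gives a second law with pair kernel $-q^2\theta^{-2}(D\operatorname{Cov}Z-G)$. Combine the two laws by Lemma 5.1(b), with weights $q$ and $\theta$. The resulting pair kernel is $q^2G=g_2$. □

*Proof of Theorems 3.1 and 3.2.* Put $b_A=Ep_A\prod_{t\in A}(1-2\xi_t)$, so that $b_A^2\le3^{-|A|}Ep_A^2$. Define $b'_B$ from $q_B$ in the same way, and regard both arrays as supported on increasing tuples.

Without the disjointness restriction, the form defining $\|\kappa\|_{a,b}$ becomes
$$\int_{\mathbf T_k}\varphi_k(\lambda)\,\widehat b(\lambda_1,\dots,\lambda_a)\,\widehat{b'}(\lambda_{a+1},\dots,\lambda_k)\,d\lambda,\qquad k=a+b.$$
Any proper subset of the coordinates of $\lambda$ is independent and uniform. By the Cauchy–Schwarz inequality and Parseval's identity, this form has norm at most $\|\varphi_k\|_\infty$. Restoring disjointness is multiplication by $D$, which costs a factor $C$. With $t_1$ fixed, the characters $e^{\mathrm i\sum\lambda_jt_j}$ are orthonormal on $\mathbf T_k$. Bessel's inequality then gives $\Lambda(\kappa)^2\le\sum_k\|\varphi_k\|_\infty^2$. Theorem 3.1 now follows from Theorem 2.1.

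In Theorem 3.2, the correlation at lag $h$ is $\alpha_h/3$, which gives necessity. If $\varphi\ge\delta$, then $\delta\le1$ and
$$\sum_{s\ne t}\alpha_{|s-t|}b_sb_t\ge-3(1-\delta)\sum b_t^2\ge-(1-\delta)\sum Ep_t^2.$$
Also $\Lambda(g)^2\le\sum\alpha_h^2$, so Theorem 2.2 applies. □

*Proof of Theorem 4.1.* (a) Only the case $a+b=k$ needs proof. By A2 we may assume that the $p_A$ and $q_B$ are degenerate. Put $P=\sum p_A$ and $Q=\sum q_B$, and let $E_\pm$ be expectations under laws attaining $\pm g$. Under the average $\bar E=(E_++E_-)/2$, any $2k-2$ variables are independent. Hence $\bar EP^2\le1$ and $\bar EQ^2\le1$. The form defining $\|g\|_{a,b}$ equals
$$\tfrac12(E_+PQ-E_-PQ)\le\bar E|PQ|\le1.$$

(b) For $k>|J|$, take $p_J$ to be the normalized indicator of an atom $x_J$, whose mass is at least $p^r$. This gives
$$\sum_{S\supset J,\ |S|=k}E(\kappa_S^2\mid\xi_J=x_J)\le p^{-r}\|\kappa\|_{|J|,k-|J|}^2.$$
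For $k=|J|$, normalized indicators on both sides give $\kappa_J(x_J)^2\le p^{-r}\|\kappa\|_{1,k-1}^2$. Sum over $k$.

(c) Take $n$ sites, each uniformly distributed on $2n$ points labelled $(d,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$. For $i<j$ let
$$g_{\{i,j\}}((d,\sigma),(d',\sigma'))=\varepsilon\sigma\sigma'M_{ij}(d,d'),$$
where the $M_{ij}(d,d')$ are independent random signs.

A symmetric $n^2\times n^2$ matrix with independent centered entries bounded by one on and above the diagonal has norm at most $Cn$ with probability tending to one [16, Corollary 4.4.8]. On this event $\|g\|_{1,1}\le C\varepsilon$. Hoeffding's inequality and a union bound over the $(2n)^n$ configurations show that, also with probability tending to one,
$$\max\sum_{i<j}g_{\{i,j\}}\le C\varepsilon n^{3/2}\sqrt{\log n}.$$
Fix signs with both properties. Under a law attaining $g$, the last sum would have mean $\varepsilon^2\binom n2$. This is impossible for $\varepsilon=n^{-1/3}$ and large $n$. □
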